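\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}

\title{Convergent Inner Approximation of Maximal Robust Invariant Sets for Generic Switched Polynomial Systems with a Weak Scalar Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether the maximal robust invariant set of a discrete-time polynomial system with state-dependent switching can be approximated from inside. The safe set and the disturbance sets are compact, and all sets satisfy a constraint qualification. We fix these sets and a degree of at least $4n+1$, where $n$ is the state dimension. For all dynamics outside a proper algebraic set, we prove that one scalar disturbance of sufficiently small amplitude can reproduce the effect of small errors in all state variables, despite the discontinuities. The other disturbances may have any size. Errors of size $\epsilon$ therefore cost a volume $O(\epsilon)$ on average over small amplitudes, which is the optimal order. For all but countably many small amplitudes, a grid value iteration and a discounted semi-definite program give certified inner approximations that converge in volume. For almost every small amplitude the maximal robust invariant set has finite perimeter. The results also hold for generic piecewise affine systems on polyhedral sets whose only disturbance is the weak scalar one. For other degrees and amplitudes they hold under an algebraic condition on paths of a fixed length.
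\end{abstract}

\section{Introduction}
\label{Int}
The maximal robust invariant set of a system consists of the states from which no disturbance can force an exit from a given safe set. Safety verification needs subsets of this set, and one would like them to exhaust it as the computational effort grows.

Xue and Zhan \cite{XZ} considered discrete-time polynomial systems with state-dependent switching. They described the maximal robust invariant set as the zero set of the unique bounded solution to a discounted Bellman equation, and they proposed a value iteration and a semi-definite program. Their value iterates converge uniformly. This gives no error bound for the zero sets, and the question whether the inner approximations converge is not addressed there.

The obstacle is the infinite horizon. A certified numerical method allows a small error at every step, and these errors may accumulate and lead out of the safe set. If the disturbance acts additively in all state directions, a slightly larger disturbance absorbs the errors. Most models have far fewer disturbances than states: one example in \cite{XZ} has seven states and a scalar disturbance. An error then has to be reproduced over several steps. Switching makes this difficult, because a trajectory may touch a switching surface at every step, and an arbitrarily small correction may change all later modes.

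In this paper we show that one weak scalar disturbance generically suffices. Let $\rho$ be its amplitude. The main contributions, all for compact safe and disturbance sets under a constraint qualification, are the following.
\begin{enumerate}
\item We introduce an algebraic condition called regularity. At $\rho=0$ it holds outside a proper algebraic set of systems of any fixed degree at least $4n+1$. The partition, the safe set and the remaining disturbance sets are fixed and need not be generic. The same is true for piecewise affine systems on polyhedral sets with no other disturbance (Theorem \ref{generic}).
\item For a regular system, errors of size $\epsilon$ cost a volume $O(\epsilon)$ on average over an interval of amplitudes $[0,\rho_0]$. The cost tends to zero for all but countably many of these amplitudes, and the maximal robust invariant set has finite perimeter for almost all of them (Theorem \ref{main}).
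\item In the same range, $l$ steps of exact value iteration, run at an amplitude larger by $O(l^{-1/n})$, certify safety for all time (Theorem \ref{horizon}). Certified variants of both methods of \cite{XZ} converge in volume for all but countably many of these amplitudes (Corollary \ref{final}).
\end{enumerate}
No continuity across switching surfaces, invertibility, stability or dwell time is assumed. Our genericity theorem does not cover large $\rho$, and Example \ref{sharp} shows that the conclusions can fail there.

\subsection*{Related Work}
It is well known that safety can be certified when it survives small errors in all directions \cite{Franzle,AB,Collins}. This principle underlies robustly complete abstractions \cite{Liu,LiLiu} and converse theorems for barrier certificates \cite{Ratschan}. These results assume such robustness, or compare the output with a system that has an added full-dimensional disturbance. Fitzsimmons and Liu \cite{FL} point out the lack of verifiable sufficient conditions for the robustness itself.

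The closest earlier theory is that of Colonius and Kliemann \cite{CK}. For smooth continuous-time systems satisfying an inner pair condition, it identifies chain control sets with closures of control sets for all but countably many input amplitudes. We borrow the idea of varying the amplitude. Our hypothesis allows switching, is proved to be generic, and yields a rate. For diffeomorphisms without inputs, generic agreement of orbits and pseudo-orbits is known in the $C^1$ topology \cite{BC}, which gives no information on polynomial maps of fixed degree.

Discounted semi-definite hierarchies give convergent outer approximations of maximal controlled invariant sets \cite{KHJ}. Inner approximations for continuous-time polynomial systems are studied in \cite{OTH} under the assumption of a finite average exit time.

Our dimension count is in the spirit of embedding theorems with polynomial perturbations \cite{SYC}. The penalization in Lemma \ref{shadow} is a standard device for error bounds \cite{Ioffe}. Shortening a path by erasing approximate loops is folklore.

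\textit{Organization of the paper.} Section \ref{Pre} states the problem and defines regularity. Section \ref{IG} proves the results. Section \ref{ex} gives two examples, and Section \ref{con} concludes.

\section{Preliminaries}
\label{Pre}
This section fixes the systems, the hypothesis and the known results that we use.

\subsection{Problem Description}
We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ for the sum norm and $\vol$ for Lebesgue measure. The following is the model of \cite{XZ} with one disturbance coordinate singled out.

\begin{definition}
A switched polynomial system has finitely many modes $i$ and evolves by
\[
x_{k+1}=f_i(x_k,d_k,u_k)\quad\text{if }x_k\in X_i,\qquad d_k\in D_i,\quad u_k\in[-\rho,\rho].
\]
The sets $X_i=\{x\mid h_{ij}(x)\rhd 0\ \forall j\}$, where each $\rhd$ is $\le$ or $<$, partition $\R^n$. The sets $D_i=\{d\in\R^{m_i}\mid q_{ij}(d)\le0\ \forall j\}$ are nonempty, and $m_i=0$ is allowed. The safe set is $X=\{x\mid g_j(x)\le0\ \forall j\}\neq\emptyset$. The $f_i,h_{ij},q_{ij},g_j$ are finitely many polynomials. A solution is called a trajectory of amplitude $\rho$.
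\end{definition}

Put $\bar X_i=\{x\mid h_{ij}(x)\le0\ \forall j\}$. The following assumption is in force throughout.

\begin{assumption}
\label{cq}
The sets $X$ and $D_i$ are compact. At no point of $\bar X_i$ or of $D_i$ does a nontrivial nonnegative combination of the gradients of its active constraints vanish. Moreover $\nabla g_j\neq0$ on $\{g_j=0\}$.
\end{assumption}

This is the Mangasarian--Fromovitz condition. It implies that $\bar X_i$ is the closure of $X_i$.

\begin{definition}
An $\epsilon$-chain of amplitude $\rho$ is defined like a trajectory, with the equation relaxed to $|x_{k+1}-f_i(x_k,d_k,u_k)|\le\epsilon$. Let $\cR_\epsilon(\rho)$ be the set of $x$ such that every such chain with $|x_0-x|\le\epsilon$ stays in $X$. Thus $\cR_0(\rho)$ is the maximal robust invariant set. The volume loss is
\[
\Lambda(\epsilon,\rho)=\vol\big(\cR_0(\rho)\setminus\cR_\epsilon(\rho)\big).
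\]
\end{definition}

The sets $\cR_\epsilon(\rho)$ decrease in $\epsilon$ and in $\rho$. They are measurable, being countable intersections of semialgebraic sets. Our problem is to bound $\Lambda$.

\subsection{Regular Systems}
A \emph{step} of level $\bar\rho\geq0$ is a tuple $s=(i,x,d,u)$ with $x\in X\cap\bar X_i$, $d\in D_i$ and $|u|\le\bar\rho$. Its \emph{tail} is $x$ and its \emph{head} is $f_i(x,d,u)$. Let $A_s$, $B_s$ and $b_s$ be the derivatives of $f_i$ in $x$, $d$ and $u$ at this point. A \emph{path} of length $L\ge1$ is a sequence of steps $s_0,\dots,s_{L-1}$ in which $s_k$ has tail $x_k$ and head $x_{k+1}$. We abbreviate $A_{s_k}$ to $A_k$, and so on.

Let $\cN(x)$ be the span of the gradients of all $h_{ij}$ that vanish at $x$. Let $\cN^+(x)$ be the larger span that also includes the gradients of the $g_j$ vanishing at $x$. Let $\cN_i(d)$ be the span of the gradients of the $q_{ij}$ vanishing at $d$.

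\begin{definition}
\label{reg}
A path is blind if there are nonzero vectors $p_1,\dots,p_L$ and numbers $\lambda_k\in\{0,1\}$ with
\begin{align}
b_k^\top p_{k+1}=0,\qquad B_k^\top p_{k+1}&\in\cN_{i_k}(d_k) &&(0\le k<L),\label{blind1}\\
p_k-\lambda_kA_k^\top p_{k+1}&\in\cN(x_k)&&(0<k<L).\label{blind2}
\end{align}
It is terminal if in addition $p_L\in\cN^+(x_L)$. It is closed if it is terminal and $A_0^\top p_1\in\cN(x_0)$. The system is regular at level $\bar\rho$, with length $N$, if no blind path of level $\bar\rho$ has length $N$ or is closed.
\end{definition}

The $p_k$ are adjoint vectors on which $u$ has no first-order effect. Subpaths of blind paths are blind, so only lengths up to $N$ matter. For algebraic data and given $N$ and $\bar\rho$, regularity is therefore decidable by quantifier elimination.

\subsection{Known Results}
Besides quantifier elimination and semialgebraic choice \cite{vdD}, we use two facts.
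\begin{enumerate}
\item[(F1)] \cite{Wongkew} Let $P$ be a nonzero polynomial. The points of a fixed ball within distance $r\le1$ of $\{P=0\}$ have volume at most $cr$, where $c$ depends only on the ball and $\deg P$.
\item[(F2)] \cite{Putinar} Let $S=\{c_1\ge0,\dots,c_r\ge0\}$, where one of the polynomial inequalities describes a Euclidean ball. Every polynomial that is positive on $S$ equals $\sigma_0+\sum_j\sigma_jc_j$ for some sums of squares $\sigma_j$.
\end{enumerate}

\section{Approximating the Maximal Robust Invariant Set}
\label{IG}
Subsection \ref{sgen} shows that regularity is generic. Subsection \ref{sshadow} converts chains into trajectories, and Subsection \ref{svol} bounds the volume loss. Subsections \ref{sbell} and \ref{ssdp} apply the bound to the two computational methods.

\subsection{Generic Regularity}
\label{sgen}
Fix the sets $X_i,D_i,X$. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the coefficients of their defining polynomials. Let $\theta$ be the vector of all coefficients of maps $f_i$ of degree at most $\Delta$. Call $\theta$ \emph{generic} if its entries are algebraically independent over $\mathbb F$. In this subsection all steps have level $0$, and the spaces $\cN^+$ and $\cN_i$ are complexified when needed.

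A path can repeat its steps, so its conditions cannot simply be counted one step at a time. We count on graphs instead. The vertices of a set of steps are their tails and heads.

\begin{lemma}
\label{count}
Let $\Delta\ge4n+1$ and let $\theta$ be generic. Consider $E$ distinct steps $s=(i,x,d,0)$, where $1\le E\le2n+1$. Suppose that each carries a nonzero $p_s\in\mathbb C^n$ with $b_s^\top p_s=0$ and $B_s^\top p_s\in\cN_i(d)$. Suppose that at all but $\delta$ vertices $x$ there is a relation
\begin{equation}
\label{balance}
\sum_{\mathrm{head}(s)=x}a_sp_s-\sum_{\mathrm{tail}(s)=x}a'_sA_s^\top p_s=\xi_x\in\cN^+(x)
\end{equation}
whose coefficients are not all zero. Suppose that all $a_s,a'_s$ lie in $\{0,1,\tau\}$ for one $\tau\in\mathbb C$. Then $E\le n\delta$.
\end{lemma}
\begin{proof}
For every point $x$ we have
\begin{equation}
\label{conormal}
\trdeg_{\mathbb F}\mathbb F(x)+\dim\cN^+(x)\le n.
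\end{equation}
Indeed, the $\mathbb F$-derivations $\partial$ of $\mathbb F(x)$ form a space whose dimension is the transcendence degree. The map $\partial\mapsto\partial x$ is injective, and $\nabla h(x)^\top\partial x=0$ for every polynomial $h$ over $\mathbb F$ vanishing at $x$. The analogous inequality holds for $d$, $\cN_i(d)$ and $m_i$.

Let $V$ be the number of vertices, and let $V_0$ be the number of relations \eqref{balance} in which all $a'_s$ vanish. Let $m$ be the sum of the $m_i$ over the steps. Put $\zeta_s=B_s^\top p_s$. Scale all $p_s,\xi_x,\zeta_s$ by a common factor so that one coordinate of one $p_s$ equals $1$.

Let $\mathbb K$ be generated over $\mathbb F$ by the vertices, the disturbances $d$, the vectors $p_s,\xi_x,\zeta_s$ and $\tau$. The $V_0$ relations impose $nV_0$ independent linear equations on $(p,\xi,\zeta)$, because different vertices have disjoint sets of incoming steps. The scaling imposes one more. These equations and the spaces $\cN^+(x),\cN_i(d)$ are defined over the field of the vertices and disturbances. Adjoining $\tau$ adds at most one to the transcendence degree. Hence \eqref{conormal} gives
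\[
\trdeg_{\mathbb F}\mathbb K\le nV+m+nE-nV_0 .
\]

Now $\theta$ satisfies the following affine equations over $\mathbb K$. The heads give $nE$ equations, the vectors $\zeta_s$ give $m$, and the conditions $b_s^\top p_s=0$ give $E$. The remaining relations \eqref{balance} give $n(V-V_0-\delta)$.

These equations are independent as conditions on the values and first derivatives of the $f_i$ at the steps. This is because $p_s\ne0$ and different vertices have disjoint sets of outgoing steps. Polynomials of degree at most $2E-1\le\Delta$ can take arbitrary values and first derivatives at $E$ distinct points. So the equations are also independent as conditions on $\theta$. Since $\theta$ is generic, their number is at most $\trdeg_{\mathbb F}\mathbb K$. This says $E-n\delta\le0$.
\end{proof}

\begin{theorem}
\label{generic}
Fix the sets $X_i,D_i,X$ and suppose that one of the following holds:
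\begin{enumerate}
\item[(a)] $\Delta\ge4n+1$;
\item[(b)] $\Delta=1$, all $h_{ij}$ and $g_j$ are affine, and all $m_i=0$.
\end{enumerate}
Then for all $\theta$ outside a proper algebraic set the system is regular at level $0$, with length $N=2n^2+n+1$.
\end{theorem}
\begin{proof}
The exceptional $\theta$ form a semialgebraic set. Generic points are dense. If none of them is exceptional, this set has empty interior and so lies in a proper algebraic set. We may therefore assume that $\theta$ is generic.

\emph{Case (a), terminal paths.} Take a terminal blind path. Consider its longest final segment that has at most $n+1$ steps and pairwise distinct heads. Its steps are distinct. Give $s_k$ the vector $p_{k+1}$. Each head then carries a relation \eqref{balance}, so Lemma \ref{count} applies with $\delta\le1$. Thus the segment has at most $n$ steps.

If the segment were not the whole path, its first tail would equal one of its heads, by maximality. Then $\delta=0$, which is impossible. Hence every terminal blind path has length at most $n$ and distinct steps. If it were closed, $x_0$ would also carry a relation, and again $\delta=0$. So no closed blind path exists.

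\emph{Case (a), long paths.} Suppose that a blind path has length $N$. If $\lambda_k=0$, its first $k$ steps form a terminal blind path, so $k\le n$. Deleting the first $n$ steps leaves a blind path of length $2n^2+1$ with all $\lambda_k=1$.

This path has at most $2n$ distinct steps. Otherwise take its shortest initial segment with $2n+1$ distinct steps, and give each step the vector of its first occurrence. Let a vertex other than the two endpoints be first visited at time $k$. Then $s_{k-1}$ and $s_k$ are both first occurrences, so \eqref{blind2} is a relation at that vertex. Thus $\delta\le2$, contrary to Lemma \ref{count}.

Form the direct sum of one copy of $\mathbb C^n$ for each distinct step. Its dimension is at most $2n^2$. Let $P_k$ be the element with component $p_{k+1}$ at $s_k$ and zero elsewhere. The $2n^2+1$ elements $P_k$ are dependent. Choose a nontrivial dependence $\sum_{l=0}^Jc_lP_{a+l}=0$ with $J$ minimal. Then $J\ge1$ and $c_0c_J\ne0$. Factor
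\[
\sum_{l=0}^J c_lt^l=(t-\tau)\sum_{l=0}^{J-1}\gamma_lt^l,\qquad\tau\ne0,
\]
and put $P=\sum_l\gamma_lP_{a+l}$. By minimality $P\ne0$, and by construction $\sum_l\gamma_lP_{a+l+1}=\tau P$.

The components $p_s$ of $P$ satisfy the linear conditions \eqref{blind1}. Multiply \eqref{blind2} at time $a+l+1$ by $\gamma_l$, and sum over those $l$ with $x_{a+l+1}=x$. This gives
\[
\sum_{\mathrm{head}(s)=x}p_s-\tau\sum_{\mathrm{tail}(s)=x}A_s^\top p_s\in\cN^+(x)
\]
at every vertex $x$. The steps with $p_s\ne0$ now contradict Lemma \ref{count} with $\delta=0$.

\emph{Case (b).} Along a path, let $F_k$ be the composition of the first $k$ affine modes at $u=0$. For each $k$ choose constraint functions $\ell$ vanishing at $x_k$ whose gradients form a basis of $\cN^+(x_k)$. We claim that any $r\le n+1$ of the affine functions $\ell\circ F_k$ are independent.

Since $\theta$ is generic, it suffices to prove this for one choice of the modes. Let all modes equal a map with fixed point $c$, eigenvectors $y_1,\dots,y_n$ and eigenvalues $t_1,\dots,t_n$. Then $\ell\circ F_k$ has the coordinates
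\[
\big(\ell(c),\ t_1^k\,\nabla\ell^\top y_1,\ \dots,\ t_n^k\,\nabla\ell^\top y_n\big).
\]
Group these $r$ rows into blocks of equal $k$. The gradients within a block are independent. For suitable $c,y_1,\dots,y_n$, all maximal minors of each block are therefore nonzero monomials in $t$. In the Laplace expansion of an $r\times r$ minor by blocks, different terms have different exponents. So this minor is a nonzero polynomial in $t$, which proves the claim.

All the $\ell\circ F_k$ vanish at $x_0$. Hence there are at most $n$ of them, and their gradients are independent. Suppose that the path is closed and blind. By stopping at the first zero $\lambda_k$, we may assume that all $\lambda_k=1$. Put $\xi_0=-A_0^\top p_1$, $\xi_k=p_k-A_k^\top p_{k+1}$ for $0<k<L$, and $\xi_L=p_L\ne0$. Then $\xi_k\in\cN^+(x_k)$ and $\sum_kDF_k^\top\xi_k=0$, contrary to the independence.

Finally, a blind path of length $N\ge n(n+1)$ has $n$ consecutive steps with $\cN=\{0\}$ at the states between them. Number these steps $0,\dots,n-1$. By \eqref{blind1} and \eqref{blind2}, $p_n$ is orthogonal to
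\[
b_{n-1},\quad A_{n-1}b_{n-2},\quad\dots,\quad A_{n-1}\cdots A_1b_0 .
\]
These vectors are independent when all modes equal one controllable pair, and hence for generic $\theta$. So $p_n=0$, a contradiction.
\end{proof}

\subsection{From Chains to Trajectories}
\label{sshadow}
The constant in the next lemma does not depend on the length of the chain or on how often it meets the switching surfaces.

\begin{lemma}
\label{shadow}
Let the system be regular at level $\bar\rho$ with length $N$. There are $\rho_0>\bar\rho$ and $C\geq1$ with the following property. Let $\rho+C\epsilon\le\rho_0$, and let $x_0,\dots,x_T$ be an $\epsilon$-chain of amplitude $\rho$ that first leaves $X$ at time $T$.
\begin{enumerate}
\item[(i)] There is a trajectory of amplitude $\rho+C\epsilon$ with $|x'_0-x_0|\le C\epsilon$ and $x'_T\notin X$.
\item[(ii)] If the first $N-1$ steps of the chain have no error, there is such a trajectory with $x'_0=x_0$.
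\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that one assertion fails for all constants. For each integer $\nu\geq1$ take a counterexample with $\rho_0=\bar\rho+1/\nu$ and $C=\nu^2$. Then $\epsilon>0$ and $\nu\epsilon\to0$. We pass to subsequences freely and omit the index $\nu$.

\emph{Step 1: the time at which the correction starts.} For (i) put $j=0$. For (ii) we have $T\ge N$, since otherwise the chain is a trajectory. We may assume that $T$ is constant or tends to infinity, and that the chains converge stepwise to a path of level $\bar\rho$.

Call a time \emph{bad} if a blind subpath of this limit path starts at it and ends at a time $b$ with $p_b\in\cN(x_b)$ or $b=T$. If all times $0,\dots,N-1$ were bad, we could join such subpaths, using $\lambda=0$ at the junctions. This would give a blind path of length at least $N$. So we can fix a time $j\le N-1$ that is not bad.

\emph{Step 2: multipliers.} Keep the modes of the chain. Let $w$ collect the variables $d_k,u_k,x_{k+1}$ for $j\le k<T$, and also $x_0$ in case (i). Let $w^0$ be its value on the chain.

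Write $c(w)\le0$ for the following constraints: $q_{i_kl}(d_k)\le0$ for each variable $d_k$; $h_{i_kl}(x_k)\le0$ for each variable $x_k$ with $k<T$; and $-g(x_T)\le0$, where $g$ is one safe set constraint violated at the end of the chain. Define
\[
\Phi(w)=\max\Big\{\max_{j\le k<T}|f_{i_k}(x_k,d_k,u_k)-x_{k+1}|,\ \max_l\big(c_l(w)+\epsilon\big)\Big\}.
\]
Then $\Phi\geq0$ and $\Phi(w^0)\le\epsilon$. A minimizer $w^*$ of $\Phi(w)+|w-w^0|/\nu$ satisfies $|w^*-w^0|\le\nu\epsilon$ and $\Phi(w^*)\le\epsilon$.

If $\Phi(w^*)=0$, the dynamics hold exactly and all these constraints hold strictly. Together with the first $j$ steps of the chain, $w^*$ is then the required trajectory. Hence $\Phi(w^*)>0$.

The function $\Phi$ is a maximum of finitely many polynomials. By optimality, a convex combination of the gradients of the active ones has sum norm at most $1/\nu$. Let $p_{k+1}$ collect the signed weights of the components of $f_{i_k}-x_{k+1}$. Let $\mu_k\ge0$ collect the weights of the constraints at time $k$. Put $p_j=p_{T+1}=0$ and $a_k=|p_k|_1+|\mu_k|_1$. Let $r_k$ be the sum norm of the part of the combination that belongs to the variables at time $k$. Since $\Phi(w^*)>0$, a component and its negative are never both active. Therefore
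\[
\sum_ka_k=1,\qquad\sum_kr_k\le1/\nu .
\]
A constraint with positive weight has its value in $(-\epsilon,0]$.

\emph{Step 3: localization.} Call $k$ a \emph{peak} if $a_l\le2^{|l-k|}a_k$ for all $l$. For each $l$, an index $k$ maximizing $2^{-|l-k|}a_k$ is a peak, and $a_l\le2^{-|l-k|}a_k$. Summing over $l$ shows that the $a_k$ at the peaks add up to at least $1/3$. So some peak $k$ satisfies
\[
\sum_{|l-k|\le N+1}r_l\le\frac{3(2N+3)}{\nu}\,a_k .
\]

Divide all weights by $a_k$. They are then bounded on each fixed window around $k$. We may assume that each of $k-j$ and $T-k$ is constant or tends to infinity. We may also assume that the modes, variables and weights converge at all times within $N+2$ of $k$.

The limit is a path of level $\bar\rho$. Its weights satisfy $a_k=1$, and each $\mu_l$ is supported on active constraints. For $|l-k|\le N+1$ we have $r_l=0$. Thus \eqref{blind1} holds at these steps, and whenever $x_l$ is a variable,
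\begin{equation}
\label{limit}
p_l-A_l^\top p_{l+1}\in\cN(x_l)\ \text{ if }l<T,\qquad p_l\in\cN^+(x_l)\ \text{ if }l=T.
\end{equation}

\emph{Step 4: contradiction.} If $p_k=p_{k+1}=0$, then $r_k=0$ and Assumption \ref{cq} give $\mu_k=0$, contrary to $a_k=1$. So there is a maximal run $p_{a+1},\dots,p_b$ of nonzero vectors in the window that contains $p_k$ or $p_{k+1}$. It has fewer than $N$ members, since there is no blind path of length $N$. Hence $p_a=p_{b+1}=0$, and by \eqref{limit} the run defines a terminal blind path.

If $x_a$ is a variable, \eqref{limit} shows that this path is closed, contrary to regularity. Otherwise we are in case (ii) and $a=j$. Since $|w^*-w^0|\to0$, the run lies on the limit path of Step 1. Then $j$ is bad, contrary to its choice.
\end{proof}

\subsection{The Volume Loss}
\label{svol}
Lemma \ref{shadow}(i) moves the initial state. Near a switching surface this cannot be undone at small cost. The next lemma shows that it can be undone on average.

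\begin{lemma}
\label{osc}
Let $\Gamma$ be a semialgebraic set-valued map on $\R^n$ whose values are nonempty subsets of a fixed bounded set. Put
\[
\eta_r(x)=\sup\{\dist(\gamma,\Gamma(x))\mid|x'-x|\le r,\ \gamma\in\Gamma(x')\}.
\]
Then $\int_X\eta_r\,dx\le cr$ for all $r>0$, with $c$ independent of $r$.
\end{lemma}
\begin{proof}
We may assume $r\le1$. For a bounded semialgebraic function $\varphi(x,r)$ let
\[
\operatorname{osc}\varphi(x)=\sup_{|x'-x|\le r}|\varphi(x',r)-\varphi(x,r)|.
\]
This is at most the measure of the set of $t$ for which $x$ lies within $r$ of the boundary of $\{\varphi(\cdot,r)>t\}$. Each such boundary lies in the zero set of a nonzero polynomial whose degree is bounded independently of $r$ and $t$. By (F1) and Fubini's theorem, $\int_X\operatorname{osc}\varphi=O(r)$. The same follows for vector-valued $\varphi$.

By semialgebraic choice select $\gamma(x,r)\in\bigcup_{|x'-x|\le r}\Gamma(x')$ such that
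\[
\psi(x,r):=\dist(\gamma(x,r),\Gamma(x))\ge\eta_r(x)/2 .
\]
If $|x'-x|\le r$ and $\gamma(x,r)\in\Gamma(x')$, then $\psi(x',r)\le|\gamma(x',r)-\gamma(x,r)|$. Hence $\psi(x,r)\le\operatorname{osc}\psi(x)+\operatorname{osc}\gamma(x)$. Integration completes the proof.
\end{proof}

\begin{theorem}
\label{main}
Let the system be regular at level $\bar\rho\ge0$, and let $\rho_0>\bar\rho$ be given by Lemma \ref{shadow}. There is $K$ such that
\begin{equation}
\label{mean}
\int_0^{\rho_0}\Lambda(\epsilon,\rho)\,d\rho\le K\epsilon\qquad\text{for all }\epsilon>0 .
\end{equation}
Moreover:
\begin{enumerate}
\item $\Lambda(\epsilon,\rho)\to0$ as $\epsilon\to0$ for all but countably many $\rho\in[0,\rho_0]$.
\item For almost every $\rho\in[0,\rho_0]$, we have $\Lambda(\epsilon,\rho)=O(\epsilon\log^2(1/\epsilon))$ as $\epsilon\to0$, and $\cR_0(\rho)$ has finite perimeter.
\item The sets $\bigcup_{\rho>0}\cR_0(\rho)$ and $\bigcup_{\epsilon>0}\cR_\epsilon(0)$ agree up to a null set.
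\end{enumerate}
\end{theorem}
\begin{proof}
For $\epsilon\ge0$ define the margin
\[
M_\epsilon(x)=\inf\big(\{\rho\ge0\mid x\notin\cR_\epsilon(\rho)\}\cup\{\rho_0\}\big).
\]
By Fubini's theorem, the left side of \eqref{mean} equals $\int_X(M_0-M_\epsilon)\,dx$.

Let $\Gamma(x)$ consist of the following triples, where $a\in[0,\rho_0]$. It contains $(a,y,0)$ if some trajectory of amplitude $a$ from $x$ stays in $X$ up to time $N$ and has $x_N=y$. It contains $(a,0,\rho_0)$ if some such trajectory leaves $X$ by time $N$. Lemma \ref{osc} applies to $\Gamma$. We claim that, with $r=(C+1)\epsilon$,
\begin{equation}
\label{margin}
M_0(x)\le M_\epsilon(x)+C\epsilon+(C+1)\eta_r(x).
\end{equation}

Let $x\notin\cR_\epsilon(\rho)$, let $\eta>\eta_r(x)$, and put $\rho'=\rho+C\epsilon$. It suffices to show that $M_0(x)\le\rho'+(C+1)\eta$. We may assume that the right side is at most $\rho_0$, so that $\eta<\rho_0$.

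By Lemma \ref{shadow}(i), a trajectory $(x'_k)$ of amplitude $\rho'$ with $|x'_0-x|\le r$ leaves $X$. It defines a triple in $\Gamma(x'_0)$ with $a=\rho'$. Some triple in $\Gamma(x)$ lies within $\eta$ of it, and has the same last entry because $\eta<\rho_0$.

If that entry is $\rho_0$, then $x\notin\cR_0(\rho'+\eta)$. If it is $0$, some trajectory of amplitude $\rho'+\eta$ from $x$ stays in $X$ and comes within $\eta$ of $x'_N$ at time $N$. Replace its $N$th state by $x'_N$ and continue along $(x'_k)$. The result is an $\eta$-chain that leaves $X$ and has no error in its first $N-1$ steps. Lemma \ref{shadow}(ii) gives $x\notin\cR_0(\rho'+(C+1)\eta)$. This proves \eqref{margin}, and \eqref{mean} follows from Lemma \ref{osc}.

\emph{Proof of 1).} By \eqref{mean} and monotonicity, $M_\epsilon\to M_0$ almost everywhere. A point of $\cR_0(\rho)\setminus\bigcup_{\epsilon>0}\cR_\epsilon(\rho)$ satisfies $M_\epsilon\le\rho\le M_0$ for all $\epsilon>0$. Almost every such point therefore lies in $\{M_0=\rho\}$. Only countably many of these level sets have positive volume.

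\emph{Proof of 2).} By \eqref{mean}, the series $\sum_k2^kk^{-2}\Lambda(2^{-k},\rho)$ is integrable in $\rho$, hence finite almost everywhere. Monotonicity in $\epsilon$ gives the rate.

By Fatou's lemma, $\liminf_{\epsilon\to0}\Lambda(\epsilon,\rho)/\epsilon<\infty$ for almost every $\rho$. The $\epsilon$-neighborhood of $\cR_\epsilon(\rho)$ lies in $\cR_0(\rho)$. So a translation by $\epsilon$ along a coordinate axis changes the indicator function of $\cR_0(\rho)$ by at most $2\Lambda(\epsilon,\rho)$ in $L^1$. Its difference quotients are thus bounded in $L^1$ along a sequence $\epsilon\to0$, and its distributional gradient is a finite measure.

\emph{Proof of 3).} On the first union $M_0>0$. For almost every such point, $M_\epsilon>0$ for some $\epsilon>0$, so the point lies in the second union. Conversely, a trajectory of sufficiently small amplitude is an $\epsilon$-chain of amplitude $0$ up to and including its first exit from $X$.
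\end{proof}

\begin{remark}
The order in \eqref{mean} is optimal whenever $\cR_0(\rho)$ has positive volume for some $\rho>0$. Indeed, if $\cR_\epsilon(\rho)$ is nonempty, the Brunn--Minkowski inequality gives $(\vol\cR_\epsilon(\rho))^{1/n}\le(\vol\cR_0(\rho))^{1/n}-2\epsilon$.
\end{remark}

\subsection{Bellman Equations}
\label{sbell}
Fix $\alpha\in(0,1)$. The value iteration of \cite{XZ}, started at $V_0=0$, is
\[
V_{l+1}(x)=\max\Big\{\max_j\frac{g_j(x)}{1+g_j(x)^2},\ \alpha\sup_{d\in D_i,\,|u|\le\rho}V_l(f_i(x,d,u))\Big\},\qquad x\in X_i .
\]
By induction, the zero set $Z_l(\rho)$ of $V_l$ consists of the states whose trajectories all lie in $X$ at times $0,\dots,l-1$. It contains $\cR_0(\rho)$. A small increase of the amplitude reverses this inclusion.

We use the following \emph{loop erasure}. Partition $X$ into $J$ cells of diameter at most $\epsilon$. Take a trajectory up to its first exit, and a time $k\ge1$ before the exit. Keep the states before time $k$. From time $k$ on, whenever the current state lies in a cell, replace it by the last state of the trajectory in that cell and continue from there. This gives an $\epsilon$-chain that leaves $X$ by time $k+J$ and has no error in its first $k-1$ steps.

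\begin{theorem}
\label{horizon}
Under the hypotheses of Theorem \ref{main} there is $C'$ such that
\[
Z_l(\rho+C'l^{-1/n})\subseteq\cR_0(\rho)\subseteq Z_l(\rho)\qquad\text{whenever }\rho+C'l^{-1/n}\le\rho_0 .
\]
Consequently $\int_0^{\rho_0}\vol(Z_l(\rho)\setminus\cR_0(\rho))\,d\rho\le C'\vol(X)\,l^{-1/n}$.
\end{theorem}
\begin{proof}
If $C'$ is large, the condition on $\rho$ forces $l>2N$. Partition $X$ into at most $l/2$ cells of diameter $\epsilon=O(l^{-1/n})$. Let a trajectory of amplitude $\rho$ from $x$ leave $X$. If it does so by time $N$, then $x\notin Z_l(\rho)$. Otherwise apply loop erasure with $k=N$, and then Lemma \ref{shadow}(ii). This gives a trajectory of amplitude $\rho+C\epsilon$ from $x$ that leaves $X$ by time $N+l/2<l$. The first inclusion follows.

For each $x\in X$, the amplitudes $\rho\le\rho_0$ with $x\in Z_l(\rho)\setminus\cR_0(\rho)$ therefore form an interval of length at most $C'l^{-1/n}$. Integration over $X$ gives the last assertion.
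\end{proof}

For a computation on a grid, we replace the interpolation in \cite{XZ} by a worst case over cells. Tile $\R^n$ by closed cubes of side $\delta$. Fix $\kappa\ge0$, and choose a relation $Q\to Q'$, for cubes $Q\subseteq X$, with two properties:
\begin{enumerate}
\item[(G1)] if a point of $Q$ has a successor in $Q'$, then $Q\to Q'$;
\item[(G2)] if $Q\to Q'$, then a point within $\kappa\delta$ of $Q$ has a successor within $\kappa\delta$ of $Q'$.
\end{enumerate}
Successors are taken at amplitude $\rho$. For algebraic data, quantifier elimination computes such a relation with $\kappa=0$. Starting from $W_0=0$, iterate
\[
W_{l+1}(Q)=1\ \text{ if }Q\not\subseteq X,\qquad W_{l+1}(Q)=\alpha\max_{Q\to Q'}W_l(Q')\ \text{ if }Q\subseteq X .
\]
The zero sets decrease and become constant after finitely many iterations. Let $G_\delta$ be the union of the cubes in the final zero set.

\begin{theorem}
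\label{grid}
For every $\rho\geq0$, with or without regularity, $\cR_{(2\kappa+1)\delta}(\rho)\subseteq G_\delta\subseteq\cR_0(\rho)$.
\end{theorem}
\begin{proof}
A cube is in the final zero set exactly when all cubes reachable from it, including itself, lie in $X$. By (G1), $G_\delta$ is an invariant subset of $X$. This gives the second inclusion.

Let $x\in Q_0\to\dots\to Q_t$. By (G2), every point of $Q_t$ is the end of a $(2\kappa+1)\delta$-chain that starts within $(\kappa+1)\delta$ of $x$. So $x\in\cR_{(2\kappa+1)\delta}(\rho)$ implies $Q_t\subseteq X$. This gives the first inclusion.
\end{proof}

\subsection{Semi-definite Programming}
\label{ssdp}
In \cite{XZ} the semi-definite program is used with $\alpha=1$, because for $\alpha<1$ the certified set is only the zero set of a polynomial. We keep $\alpha<1$ and read the solution at a positive level.

Fix $\epsilon>0$ and let
\[
\Omega_i=\{(x,d,u,y)\mid x\in X\cap\bar X_i,\ d\in D_i,\ |u|\le\rho,\ |y|\le\epsilon\}.
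\]
Let $\mathbb B$ be a closed Euclidean ball containing $X$ and all values of $f_i(x,d,u)+y$ on $\Omega_i$. Put $U_j=\mathbb B\cap\{g_j\ge0\}$. Add a redundant ball constraint to each $\Omega_i$. Let $\mathcal Q_q(S)$ be the set of polynomials represented as in (F2) with all terms of degree at most $2q$. Consider the semi-definite program
\begin{equation}
\label{sos}
\begin{split}
\inf_v\int_{\mathbb B}v\,dx\quad\text{subject to}\quad&v(x)-\alpha v(f_i(x,d,u)+y)\in\mathcal Q_q(\Omega_i)\quad\forall i,\\
&v-1\in\mathcal Q_q(U_j)\quad\forall j,\qquad v\in\mathcal Q_q(\mathbb B).
\end{split}
\end{equation}
The constant $v=1$ is feasible. Let $v_q$ be feasible and within $1/q$ of the infimum. Let $J$ be the number of cells in a partition of $X$ into sets of diameter at most $\epsilon$. Define
\[
S_{\epsilon,q}=\{x\in\mathbb B\mid v_q(x)<\alpha^{J+1}\}.
\]
The choice $\alpha=1-1/(J+2)$ keeps this level above $1/e$.

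\begin{theorem}
\label{sdp}
For every $\rho\geq0$, with or without regularity, $S_{\epsilon,q}\subseteq\cR_0(\rho)$ and
\[
\limsup_{q\to\infty}\vol\big(\cR_0(\rho)\setminus S_{\epsilon,q}\big)\le\Lambda(3\epsilon,\rho).
\]
\end{theorem}
\begin{proof}
Let $\mathcal E$ be the compact set of pairs $(x,f_i(x,d,u)+y)$ with $(x,d,u,y)\in\Omega_i$ for some $i$. Let $t(x)\in\{0,1,\dots,\infty\}$ be the least number of transitions in $\mathcal E$ that lead from $x$ to $U=\bigcup_jU_j$. Put $\hat V(x)=\alpha^{t(x)}$. Every feasible $v$ satisfies $v\ge\hat V$ on $\mathbb B$. If $x\in\mathbb B\setminus\cR_0(\rho)$, loop erasure with $k=1$ gives $t(x)\le J+1$. This proves the inclusion.

For $\beta>0$, let $V^\beta$ be the fixed point in $C(\mathbb B)$ of the contraction
\[
V\mapsto\max\Big\{0,\ 1-\beta\dist(x,U),\ \max_{(a,b)\in\mathcal E}\big(\alpha V(b)-\beta|x-a|\big)\Big\}.
\]
Then $0\le V^\beta\le1$, $V^\beta=1$ on $U$, and $V^\beta(a)\ge\alpha V^\beta(b)$ on $\mathcal E$. As $\beta\to\infty$, these functions decrease to a limit $V^\infty\ge\hat V$.

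Suppose that $x\notin U$ and $V^\infty(x)>0$. For large $\beta$ the maximum is attained at a pair $(a_\beta,b_\beta)$ with $|x-a_\beta|\le1/\beta$. Take a limit pair $(x,b)\in\mathcal E$. Since the $V^\beta$ are continuous and decreasing, $V^\infty(x)\le\alpha V^\infty(b)$. Iterating this inequality gives $V^\infty\le\hat V$. Hence $\int V^\beta\to\int\hat V$.

For $\gamma>0$, a polynomial within $\gamma$ of $V^\beta+3\gamma/(1-\alpha)$ on $\mathbb B$ makes all expressions in \eqref{sos} positive on their sets. By (F2) it is feasible for large $q$. Therefore $v_q\to\hat V$ in $L^1(\mathbb B)$.

Finally, take a sequence of transitions in $\mathcal E$ from a point of $\cR_{3\epsilon}(\rho)$. Move each state but the last, by an arbitrarily small amount, from $\bar X_i$ into $X_i$. Move the last state by any vector of norm at most $\epsilon$. The result is a $3\epsilon$-chain, so the last state is interior to $X$. By Assumption \ref{cq} it is not in $U$. Thus $\hat V=0$ on $\cR_{3\epsilon}(\rho)$, and Markov's inequality gives $\vol(\cR_{3\epsilon}(\rho)\setminus S_{\epsilon,q})\to0$.
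\end{proof}

Theorems \ref{generic}, \ref{main}, \ref{grid} and \ref{sdp} combine to give the following.

\begin{corollary}
\label{final}
In either case of Theorem \ref{generic}, every system outside a proper algebraic set has a number $\rho_0>0$ with this property. For all but countably many $\rho\in[0,\rho_0]$, the subsets $G_\delta$ and $S_{\epsilon,q}$ of $\cR_0(\rho)$ satisfy
\[
\lim_{\delta\to0}\vol\big(\cR_0(\rho)\setminus G_\delta\big)=0,\qquad\lim_{\epsilon\to0}\limsup_{q\to\infty}\vol\big(\cR_0(\rho)\setminus S_{\epsilon,q}\big)=0 .
\]
The error of $G_\delta$, averaged over $\rho\in[0,\rho_0]$, is $O(\delta)$. The same holds, with $\rho_0>\bar\rho$, for every system of any degree that is regular at level $\bar\rho$.
\end{corollary}

\section{Examples}
\label{ex}
Both examples are worked out by hand. The first is regular at every level. The second shows that the restriction on the amplitude cannot be removed from Theorem \ref{main}.

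\begin{example}
Write coordinates as superscripts, and consider the threshold autoregressive system
\[
f_i(x,d,u)=(\varphi_i(x,d)+u,\ x^1,\ \dots,\ x^{n-1}),\qquad X=[-1,1]^n,
\]
with arbitrary polynomials $\varphi_i$. The modes are slabs, separated by finitely many thresholds for $x^1$ in $(-1,1)$.

On a blind path, \eqref{blind1} gives $p_k^1=0$, so $A_k^\top p_{k+1}=(p_{k+1}^2,\dots,p_{k+1}^n,0)$. The space $\cN(x)$ lies in the first coordinate axis. By \eqref{blind2}, the index of the last nonzero entry of $p_k$ rises by one at each step. Hence $L\le n-1$.

On a closed blind path this index starts at $2$, and $x_0^1$ is a threshold. Then $p_L^{L+1}\ne0$, and $p_L\in\cN^+(x_L)$ forces $|x_L^{L+1}|=1$. But $x_L^{L+1}=x_0^1\in(-1,1)$. So the system is regular at every level, and both methods converge for all but countably many $\rho\ge0$.
\end{example}

\begin{example}
\label{sharp}
Take one mode with
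\[
f(x,u)=x+\tfrac14x^2-\tfrac14\big(u-\tfrac12\big)^2,\qquad X=[-2,1].
\]
Since $\partial_uf\ne0$ for $u\ne\frac12$, the system is regular at every level below $\frac12$.

Let $\rho\in[\frac12,1]$. The interval $[-2,0]$ is invariant, and the input $u=\frac12$ drives every positive state out of $X$. Thus $\cR_0(\rho)=[-2,0]$. The same input with the error $+\epsilon$ raises the state by at least $\epsilon$ at each step, so $\cR_\epsilon(\rho)=\emptyset$. Hence $\Lambda(\epsilon,\rho)=2$ for all $\epsilon>0$ on this whole interval of amplitudes.
\end{example}

\section{Conclusion and Future Work}
\label{con}
Under Assumption \ref{cq}, one weak scalar disturbance makes the maximal robust invariant set approximable from inside for generic switched polynomial systems of degree at least $4n+1$, at all but countably many small amplitudes. The same holds for generic piecewise affine systems on polyhedral sets with no other disturbance. The grid method has first-order mean error, and the discounted semi-definite program converges in volume.

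We have not proved genericity for the degrees $2,\dots,4n$, and we give no bound on the degree needed in \eqref{sos}. It also remains open whether convergence holds for almost every switched system when no disturbance is weak. Example \ref{sharp} shows that varying the amplitude alone cannot settle that case.

\end{document}
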